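# Hybrid steepest-descent methods in $\mathbb R^d$: a fluctuation exponent sublinear in the dimension and independent of the condition number

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $F$ be $\eta$-strongly monotone and $\kappa$-Lipschitzian on $\mathbb R^d$, and let $T$ be a nonexpansive mapping with a fixed point. We study the finite-step relaxed hybrid steepest-descent method for the variational inequality over $\operatorname{Fix}(T)$. We assume Lin's conditions on the relaxations, nonincreasing step sizes that decay slowly enough, and step-size ratios of bounded variation. We prove that the iterates make $O(\varepsilon^{-r})$ moves of size $\varepsilon$, with $r=O(\sqrt{d\log(ed)})$ and no regularity assumption on $T$. The exponent does not depend on $\kappa/\eta$, although the implied constant does. Conversely, every deterministic method that accesses $T$ through its values and always converges has an exponent of order at least $\min\{\kappa/\eta,d^{1/3}\}$. The upper bound comes from a new rank inequality for ordered matrices. The same arguments place the supremum of the Hausdorff dimensions of vertical arcs in the Heisenberg group $\mathbb H^n$ between constant multiples of $n^{1/3}$ and $\sqrt{n\log(en)}$.

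## 1. Introduction

Throughout, $\mathbb R^d$ carries the Euclidean inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. Given a nonempty closed convex set $C$ and an operator $F:\mathbb R^d\to\mathbb R^d$, the problem $\mathrm{VI}(F,C)$ asks for $u^*\in C$ with
$$\langle Fu^*,v-u^*\rangle\ge0,\qquad\forall v\in C.\tag{1.1}$$
It has exactly one solution when $F$ is $\eta$-strongly monotone and $\kappa$-Lipschitzian, that is, when
$$\langle Fx-Fy,x-y\rangle\ge\eta\|x-y\|^2,\qquad\|Fx-Fy\|\le\kappa\|x-y\|,\qquad\forall x,y\in\mathbb R^d.\tag{1.2}$$

Yamada's hybrid steepest-descent method [1] replaces the projection onto $C$ by any nonexpansive mapping $T:\mathbb R^d\to\mathbb R^d$ with $\operatorname{Fix}(T)=C$. Lin [2] unified several relaxed versions in the following scheme and proved its strong convergence. We absorb his fixed multipliers into the step sizes.

**Algorithm 1.1.** Let $\alpha_n^{(k)}\in[0,1]$ and $\lambda_n^{(k)}\ge0$ for $1\le k\le m$, and let $u_0\in\mathbb R^d$. Given $u_n$, put $v_n^{(m+1)}=u_n$ and compute, for $k=m,\dots,1$,
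$$w_n^{(k)}=Tv_n^{(k+1)}-\lambda_n^{(k)}F\big(Tv_n^{(k+1)}\big),\qquad v_n^{(k)}=\alpha_n^{(k)}u_n+\big(1-\alpha_n^{(k)}\big)w_n^{(k)}.\tag{1.3}$$
Set $u_{n+1}=v_n^{(1)}$.

Avoiding the projection has a price: no rate of convergence holds uniformly in $T$. For example, take $d=1$, $Fx=x-1$, $u_0=1$ and $T=(1-\delta)I$. Then $u^*=0$, but $u_n\to1$ as $\delta\downarrow0$ for each fixed $n$.

One can still ask how often the iterates change substantially. For $r\ge1$, define the *$r$-variation*
$$V_r(u)=\sup_{n_0<n_1<\cdots<n_J}\Big(\sum_{i=1}^J\|u_{n_i}-u_{n_{i-1}}\|^r\Big)^{1/r}.$$
A sequence makes at most $(V_r(u)/\varepsilon)^r$ successive moves of size at least $\varepsilon$.

For ergodic averages of linear contractions, such bounds are due to Jones, Ostrovskii and Rosenblatt [3]; see also Avigad and Rute [4]. For hybrid steepest descent and viscosity methods with a general $T$, Körnlein [5] and Kohlenbach and Pinto [6] obtained rates of metastability. These hold in infinite dimensions, but they do not count moves. Feischl [7] and Feischl and Niederkofler [8] proved related inequalities for nested Galerkin solutions, with exponents depending on the stability constants of the operator.

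How much damage can ill-conditioning do in a fixed dimension? A packing argument suggests an exponent proportional to $d$. We show that a much smaller one suffices. Write
$$\Lambda(d)=\sqrt{d\log(ed)}.$$
Under conditions (i)–(iv) of Theorem 3.5 on the parameters, Algorithm 1.1 satisfies
$$V_r(u)\le K\big(\|u_0-u^*\|+\|Fu^*\|\big),\qquad r=O\big(\min\{\Lambda(d),\kappa/\eta\}\big),\tag{1.4}$$
where $K$ depends only on $d,\eta,\kappa$ and the parameters. Theorem 4.3 shows that no deterministic convergent method using values of $T$ has an exponent of smaller order than $\min\{d^{1/3},\kappa/\eta\}$. So the best exponent grows linearly with $\kappa/\eta$ while $\kappa/\eta\le d^{1/3}$, and it never exceeds $O(\Lambda(d))$. We do not close the gap between $d^{1/3}$ and $\Lambda(d)$.

The main ingredient is Theorem 3.3. It implies that an $N\times N$ skew-symmetric matrix of rank at most $d$, with entries above the diagonal in $[\gamma,1]$, satisfies
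$$\log N\le400\,\Lambda(d)\log(48/\gamma).\tag{1.5}$$
Packing gives $\log N\le d\log(3/\gamma)$. Testing against the Hilbert matrix, as in [9], gives $\log N=O(\sqrt d/\gamma)$; see [10, 11] for the related approximate-rank problem. Up to a factor $\sqrt{\log(ed)}$, (1.5) combines the better dependence on $d$ with the better dependence on $\gamma$.

The proof uses an extremal form of the density-decrement idea, which appears for the log-rank problem in [12]. It also uses perturbation determinants in the manner of Gohberg and Krein [13].

## 2. Preliminaries

The letters $c_1,c_2,\dots$ denote positive absolute constants. For a real matrix $X$, let $s_1(X)\ge s_2(X)\ge\cdots$ be its singular values. Let $\|X\|$, $\|X\|_1$ and $\|X\|_2$ be its operator, nuclear and Frobenius norms. For a symmetric matrix $W$, define the skew-symmetric matrix $W^\sharp$ by
$$W^\sharp_{ij}=\operatorname{sgn}(j-i)\,W_{ij}.$$

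**Lemma 2.1** (see [14]). *For square matrices $X,Y$,*
$$|\det(I+X)|\le\prod_k\big(1+s_k(X)\big),\qquad s_{2k-1}(X+Y)\le s_k(X)+s_k(Y).$$

**Lemma 2.2** (Hilbert's inequality). *Let $I_1,\dots,I_N$ be nonoverlapping intervals of lengths $\mu_i>0$. Put $X_{ii}=0$ and*
$$X_{ij}=(\mu_i\mu_j)^{-1/2}\int_{I_i}\int_{I_j}\frac{dt\,ds}{t-s}\qquad(i\ne j).$$
*Then $\|X\|\le\pi$.*

Indeed, up to sign, $X/\pi$ is a compression of the Hilbert transform, which is an isometry of $L^2(\mathbb R)$.

**Lemma 2.3** (Motzkin and Straus [15]). *If a graph has no independent set of size $h+1$, then all nonnegative vertex weights satisfy*
$$\sum_i\mu_i^2+\sum_{(i,j):\,i\sim j}\mu_i\mu_j\ge\frac1h\Big(\sum_i\mu_i\Big)^2,$$
*where the second sum is over ordered adjacent pairs.*

**Lemma 2.4** (Johnson and Lindenstrauss [16]). *Let $0<\varepsilon<1$. Any $M$ Euclidean vectors of norm at most $R$ can be mapped into dimension $O(\varepsilon^{-2}\log(2M))$ so that all inner products, including squared norms, change by at most $\varepsilon R^2$.*

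Call a finite or infinite sequence $(x_i)$ an *$F$-chain* if
$$\langle Fx_i,x_j-x_i\rangle\ge0\qquad(i<j).$$
For example, solutions of (1.1) over a decreasing sequence of convex sets form an $F$-chain. Subsequences of chains are chains. If $F$ is $\eta$-strongly monotone, every chain satisfies
$$\langle Fx_j,x_j-x_i\rangle\ge\eta\|x_j-x_i\|^2\qquad(i<j).\tag{2.1}$$

The last lemma collects standard properties of the regularization path.

**Lemma 2.5.** *Assume (1.2). Let $T$ be nonexpansive with a fixed point, and let $u^*$ solve $\mathrm{VI}(F,\operatorname{Fix}(T))$. For $\tau>0$, let $z(\tau)$ be the unique solution of $z-Tz+\tau Fz=0$. Then $\|z(\tau)-u^*\|\le\|Fu^*\|/\eta$, and $z(\tau)\to u^*$ as $\tau\downarrow0$. For decreasing $(\tau_i)$, the points $z(\tau_i)$ form an $F$-chain.*

*Proof.* The operator $I-T+\tau F$ is strongly monotone and Lipschitzian, so $z=z(\tau)$ is well defined. Monotonicity of $I-T$ gives $\langle Fz,z-u^*\rangle\le0$. Hence
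$$\eta\|z-u^*\|^2\le\langle Fu^*,u^*-z\rangle.$$
This proves the bound. Every cluster point as $\tau\downarrow0$ is fixed by $T$, and the same inequality forces it to equal $u^*$.

For $\tau'<\tau$ and $z'=z(\tau')$, monotonicity of $I-T$ gives
$$(\tau-\tau')\langle Fz,z'-z\rangle\ge\tau'\langle Fz'-Fz,z'-z\rangle\ge0.\qquad\square$$

## 3. Convergence theorem

We first prove the rank inequality, by comparing an upper and a lower bound for a nuclear norm. We then apply it to chains and to Algorithm 1.1.

**Lemma 3.1.** *Let $W$ be symmetric with zero diagonal. Suppose that $W\succeq-\beta I$, where $\beta>0$, and that $\operatorname{rank}W^\sharp\le d$. Then*
$$\|W^\sharp\|_1\le366\,\beta\,d\log(ed).$$

*Proof.* By scaling, take $\beta=1/2$. Put $A=W^\sharp$ and $\psi(x)=x-\log(1+x)$, and let $\xi_j$ be the eigenvalues of $W$. Since $\operatorname{tr}W=0$,
$$E:=\sum_j\psi(\xi_j)=-\log\det(I+W).$$
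The matrix $I+W+A$ is upper triangular with unit diagonal. Thus $e^E=\det(I+(I+W)^{-1}A)$. As $\|(I+W)^{-1}\|\le2$, Lemma 2.1 gives
$$E\le\sum_{k\le d}\log\big(1+2s_k(A)\big).\tag{3.1}$$

Next we bound $s_k(A)$ in terms of $E$. Write $W=P+R$, where $P\succeq0$ is the spectral part belonging to eigenvalues greater than $1$. We have $\psi(x)\ge x/4$ for $x\ge1$, and $\psi(x)\ge x^2/4$ for $-1<x\le1$. Therefore
$$\operatorname{tr}P\le4E,\qquad s_k(R^\sharp)\le\|R\|_2/\sqrt k\le2\sqrt{E/k}.$$

For $t>0$ and $0\le\theta\le1$, put $X_\theta=I+tP^\sharp+\theta tP$. Both $X_\theta$ and its inverse have positive definite symmetric part. Hence $\det X_\theta>0$ and
$$\frac d{d\theta}\log\det X_\theta=t\operatorname{tr}(X_\theta^{-1}P)\ge0.$$
Since $P^\sharp$ is skew-symmetric and $X_1$ is triangular,
$$\frac12\sum_j\log\big(1+t^2s_j(P^\sharp)^2\big)=\log\det X_0\le\sum_i\log(1+tP_{ii})\le t\operatorname{tr}P.$$
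If $s_k(P^\sharp)>0$, the choice $t=1/s_k(P^\sharp)$ gives $s_k(P^\sharp)\le12E/k$. By Lemma 2.1,
$$s_k(A)\le24E/k+2\sqrt{2E/k}\le1+26E/k.\tag{3.2}$$

For $k\le d$, it follows that $1+2s_k(A)\le(d/k)(3+52E/d)$. Insert this in (3.1) and use $d^d/d!\le e^d$ to obtain
$$E/d\le1+\log(3+52E/d).$$
This forces $E<7d$. Now (3.2) gives $s_k(A)\le183d/k$ for $k\le d$. Summing proves the lemma. $\square$

Call a symmetric matrix $W$ *$(h,\gamma)$-separated*, where $h\ge1$ is an integer and $0<\gamma\le1$, if:

- its diagonal is zero and its entries lie in $[0,1]$;
- every set of $h+1$ indices contains a pair with $W_{ij}\ge\gamma$.

For a probability vector $\mu$, put
$$a(\mu)=\mu^{\mathsf T}W\mu,\qquad(W_\mu)_{ij}=\sqrt{\mu_i\mu_j}\,W_{ij}.$$

**Lemma 3.2.** *Let $W$ be an $(h,\gamma)$-separated $N\times N$ matrix, and let $0<\delta\le1$. If $N>(48h/\gamma)^{4/\delta}$, there is a probability vector $\mu$ such that $a=a(\mu)>0$ and*
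$$W_\mu\succeq-\delta aI,\qquad\|W_\mu^\sharp\|_1\ge\frac a{8\pi\delta}.\tag{3.3}$$

*Proof.* Put $g=\gamma/(24h)$ and $\operatorname{Ent}(\mu)=-\sum_i\mu_i\log\mu_i$. Let $\mu$ minimize
$$G(\mu)=\log\big(g+a(\mu)\big)-\delta\operatorname{Ent}(\mu)$$
over the simplex. All $\mu_i$ are positive, because entropy has infinite inward slope at the boundary. Write $a=a(\mu)$ and $Q=g+a$.

*Step 1. We have $a\ge3g$.* Suppose not. Let $b$ be the total mass of the indices with $\mu_i\le1/(4h)$. Apply Lemma 2.3 to these indices, joining $i$ and $j$ when $W_{ij}\ge\gamma$. This gives
$$a\ge\gamma\,b(b-1/4)/h.$$
Since $a<\gamma/(8h)$, we get $b<1/2$. There are fewer than $4h$ other indices, so
$$\operatorname{Ent}(\mu)\le\log(8h)+\tfrac12\log N.$$
Comparison with the uniform vector gives $G(\mu)\le\log2-\delta\log N$. Hence
$$\tfrac\delta2\log N\le\log(2/g)+\delta\log(8h)\le2\log(48h/\gamma),$$
contrary to the hypothesis. Thus $a\ge3g$. In particular, $g\le Q/4$ and $Q/2\le a$.

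*Step 2. The eigenvalue bound.* Write an arbitrary $y\in\mathbb R^N$ as $y=s\mu+\xi$ with $\sum_i\xi_i=0$, and put $t=\mu^{\mathsf T}W\xi$. The second derivative of $G$ in the direction $\xi$ is nonnegative:
$$\frac{2\xi^{\mathsf T}W\xi}Q-\frac{4t^2}{Q^2}+\delta\sum_i\frac{\xi_i^2}{\mu_i}\ge0.$$
Consequently,
$$y^{\mathsf T}Wy\ge s^2a+2st+\frac{2t^2}Q-\frac{\delta Q}2\sum_i\frac{\xi_i^2}{\mu_i}\ge-\delta a\sum_i\frac{y_i^2}{\mu_i}.$$
The last step uses $a\ge Q/2$ and $\sum y_i^2/\mu_i=s^2+\sum\xi_i^2/\mu_i$. This is the first assertion of (3.3).

*Step 3. The nuclear norm bound.* Partition $[0,1]$ into consecutive intervals $I_i$ of lengths $\mu_i$, and put $w(s,t)=W_{ij}$ on $I_i\times I_j$. For a dyadic interval $J$ of length $2^{-l}$, define the probability vector $\mu^J$ by $\mu_i^J=2^l|I_i\cap J|$.

Conditioning on a variable with $2^l$ values lowers entropy by at most $l\log2$. Thus the average of $\operatorname{Ent}(\mu^J)$ is at least $\operatorname{Ent}(\mu)-l\log2$. From $G(\mu^J)\ge G(\mu)$ and Jensen's inequality, for $0\le l\le1/\delta$,
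$$2^l\sum_{|J|=2^{-l}}\iint_{J\times J}w=2^{-l}\sum_{|J|=2^{-l}}a(\mu^J)\ge Q2^{-\delta l}-g\ge\frac a4.$$

There are at least $1/\delta$ such levels. For $s\ne t$, the sum of $2^l$ over the levels at which $s$ and $t$ share a dyadic interval is at most $2/|t-s|$. Since $w\ge0$, we obtain, with $X$ as in Lemma 2.2,
$$\frac a{4\delta}\le2\iint\frac{w(s,t)}{|t-s|}\,ds\,dt=2\sum_{i,j}(W_\mu^\sharp)_{ij}X_{ij}\le2\pi\|W_\mu^\sharp\|_1.\qquad\square$$

**Theorem 3.3.** *If $W$ is an $(h,\gamma)$-separated $N\times N$ matrix and $\operatorname{rank}W^\sharp\le d$, then*
$$N\le(48h/\gamma)^{400\Lambda(d)}.$$

*Proof.* Otherwise apply Lemma 3.2 with $\delta=1/(100\Lambda(d))$. Diagonal scaling does not increase rank, so Lemma 3.1 applies to $W_\mu$ and yields
$$\frac a{8\pi\delta}\le366\,\delta a\,\Lambda(d)^2.$$
This says $10^4\le8\pi\cdot366$, which is false. $\square$

Part (a) of the next theorem needs no continuity of $F$.

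**Theorem 3.4.** *Let $F$ be $\eta$-strongly monotone on $\mathbb R^d$, and let $x$ be an $F$-chain with $\|Fx_i\|\le\eta R$ for all $i$, where $R>0$.*

(a) *If $q\ge c_1\Lambda(d)$, then $V_q(x)\le40dR$.*

(b) *If $F$ is also $\kappa$-Lipschitzian and $q\ge c_1\kappa/\eta$, then $V_q(x)\le40(\kappa/\eta)R$.*

*Proof.* Rescale so that $\eta=R=1$, and write $f_i=Fx_i$. By (2.1), the chain has diameter at most $1$. Since subsequences are chains, it suffices to estimate the consecutive increments of a finite chain. For $0<\varepsilon\le1$, let
$$S=\{i:\|x_i-x_{i-1}\|\ge\varepsilon\}.$$
Suppose that $|S|\le(20B/\varepsilon)^p$ for all $\varepsilon$, where $B\ge1$. Grouping the increments by dyadic size gives
$$\sum_i\|x_i-x_{i-1}\|^{p+1}\le\sum_{j\ge0}2^{-j(p+1)}(40B\,2^j)^p\le(40B)^{p+1}.$$
As $V_q$ is nonincreasing in $q$, it remains to bound $|S|$ in this form.

(a) For $i,j\in S$, put $M_{ij}=\langle f_i,x_{j-1}-x_i\rangle$. This matrix has rank at most $d+1$ and entries in $[-1,1]$. The chain property and (2.1) give
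$$M_{ij}\ge0\ \ (j>i),\qquad M_{ij}\le0\ \ (j<i),\qquad M_{ii}\le-\varepsilon^2.$$
Let $W_{ij}=(|M_{ij}|+|M_{ji}|)/2$ for $i\ne j$, and $W_{ii}=0$. Then $W^\sharp=(M-M^{\mathsf T})/2$ has rank at most $2d+2$.

Every principal submatrix of $M$ of order $d+2$ is singular, so it is not strictly diagonally dominant. It therefore has an off-diagonal entry of modulus at least $\varepsilon^2/(d+1)$. Thus $W$ is $(d+1,\varepsilon^2/(2d+2))$-separated, and Theorem 3.3 gives
$$|S|\le(20d/\varepsilon)^{800\Lambda(2d+2)}.$$

(b) For $i,j\in S$, put
$$A_{ij}=\tfrac12\langle f_i+f_j,x_j-x_i\rangle,\qquad W_{ij}=|A_{ij}|.$$
Then $A=W^\sharp$ and $\frac12\|x_j-x_i\|^2\le W_{ij}\le1$. For $i<j$, write $\rho^2=2W_{ij}$ and $y=\|x_j-x_{j-1}\|$. By the chain property and (2.1),
$$y^2\le\langle f_j,x_j-x_i\rangle+\langle f_j-f_i,x_i-x_{j-1}\rangle\le\rho^2+\kappa\rho(\rho+y).$$
Hence $\varepsilon\le y\le(\kappa+1)\rho$, and $W$ is $(1,\varepsilon^2/(8\kappa^2))$-separated.

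Suppose that $|S|>(20\kappa/\varepsilon)^{2400\kappa}$. Take $\mu$ from Lemma 3.2 with $\delta=1/(300\kappa)$. Let $\bar x,\bar f$ be the $\mu$-means, and put $\zeta_j=\sum_i\mu_iA_{ij}$. Then
$$A_{ij}=\tfrac12\big(\langle f_i-\bar f,x_j-\bar x\rangle-\langle f_j-\bar f,x_i-\bar x\rangle\big)+\zeta_j-\zeta_i.$$
The variances of $x_i$ and $f_i$ are at most $a$ and $\kappa^2a$, respectively. Also $|\zeta_j|\le(W\mu)_j$. With $v=(\sqrt{\mu_i})$, it follows that
$$\|W_\mu^\sharp\|_1\le\kappa a+2\|W_\mu v\|.$$

The matrix $P=W_\mu+\delta aI$ is positive semidefinite and has nonnegative entries. Since $\|W_\mu\|\le\|W_\mu^\sharp\|_2\le\|W_\mu^\sharp\|_1$,
$$\|W_\mu v\|^2\le\|Pv\|^2\le\|P\|\,v^{\mathsf T}Pv\le2a\big(\|W_\mu^\sharp\|_1+a\big).$$
So $t=\|W_\mu^\sharp\|_1/a$ satisfies $t\le\kappa+2\sqrt{2(t+1)}$, which gives $t\le2\kappa+9\le11\kappa$. But (3.3) gives $t\ge300\kappa/(8\pi)>11\kappa$, a contradiction. $\square$

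We can now treat the algorithm.

**Theorem 3.5.** *Assume (1.2). Let $T:\mathbb R^d\to\mathbb R^d$ be nonexpansive with a fixed point, and let $u^*$ solve $\mathrm{VI}(F,\operatorname{Fix}(T))$. Write $\lambda_n=\lambda_n^{(1)}$, and suppose that the parameters of Algorithm 1.1 satisfy:*

(i) *$\sum_n|\alpha_{n+1}^{(k)}-\alpha_n^{(k)}|<\infty$ for every $k$;*

(ii) *$\alpha_n^{(1)}\to0$, and $\alpha_n^{(k)}\to1$ for $k\ge2$;*

(iii) *$(\lambda_n)$ is positive and nonincreasing, $\lambda_n\to0$, and $\limsup_n(\lambda_{n+1}^{-1}-\lambda_n^{-1})<\eta$;*

(iv) *$\sum_n|\lambda_{n+1}^{(k)}/\lambda_{n+1}-\lambda_n^{(k)}/\lambda_n|<\infty$ for every $k$.*

*Then $u_n\to u^*$ and*
$$V_r(u)\le K\big(\|u_0-u^*\|+\|Fu^*\|\big),\qquad r=c_2\min\{\Lambda(d),\kappa/\eta\},$$
*where $K$ depends only on $d,\eta,\kappa$ and the parameter sequences.*

Conditions (i) and (ii) are those of [2]. Conditions (iii) and (iv) replace the step-size conditions there. Condition (iii) allows $\lambda_n=c(n+1)^{-s}$ for $0<s<1$, and for $s=1$ when $c\eta>1$.

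*Proof.* If $u_0=u^*$ and $Fu^*=0$, the iterates are constant. Otherwise, translate and rescale so that $u^*=0$ and $\|u_0\|+\|F0\|=1$. The positive constants $K,c$ below, and the meaning of "large", depend only on $d,\eta,\kappa$ and the parameters.

Let $\sigma_n$ be the sum over $k$ of the $n$th terms of the series in (i) and (iv). For large $n$, put
$$b_n^{(k)}=\prod_{i\le k}(1-\alpha_n^{(i)}),\qquad b_n=\sum_kb_n^{(k)},\qquad\tau_n=\frac1{b_n}\sum_kb_n^{(k)}\lambda_n^{(k)}.$$
Then $b_n\to1$, and $\tau_n/\lambda_n$ has bounded variation and tends to $1$.

Choose $0<\theta<\eta'<\eta$ with $\lambda_{n+1}^{-1}-\lambda_n^{-1}\le\theta$ for large $n$. For large $j$, define the windows
$$N_j=\{n:2^{-j-1}<\lambda_n\le2^{-j}\}=[n_j,n_{j+1}).$$
They satisfy $|N_j|\ge2^j/\theta-1$, so
$$\sum_{n\in N_j}\lambda_n\ge c.\tag{3.4}$$

*Step 1. All points in (1.3) are bounded by $K$.* Let $S_n$ be the mapping that sends $u_n$ to $u_{n+1}$. The Lipschitz constant of $I-\lambda F$ is at most $(1-2\eta\lambda+\kappa^2\lambda^2)^{1/2}$. Hence, for large $n$, all stages are nonexpansive and $S_n$ has Lipschitz constant at most $1-\eta'\lambda_n$. Also $\|S_n0\|\le K\lambda_n$. Induction bounds $u_n$, and with it the stage points and their images under $T$ and $F$.

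*Step 2. For large $n$ and $j$,*
$$\rho_n:=\max_k\|w_n^{(k)}-u_n\|\le K\lambda_n,\qquad\sum_{n\in N_j}\|u_{n+1}-u_n\|\le K.\tag{3.5}$$
Put $\Delta_n=\|u_{n+1}-u_n\|=(1-\alpha_n^{(1)})\|w_n^{(1)}-u_n\|$. By (ii), $\|v_n^{(k)}-u_n\|\le\rho_n/4$ for $k\ge2$ and large $n$. Thus $\|w_n^{(k)}-w_n^{(1)}\|\le\rho_n/2+K\lambda_n$, and so
$$\rho_n\le K(\Delta_n+\lambda_n).$$
Comparing the stages in the order $k=m,\dots,1$ gives
$$\|S_{n+1}u_n-S_nu_n\|\le K\sigma_n(\rho_n+\lambda_n)+K(\lambda_n-\lambda_{n+1}).$$

Put $y_n=\Delta_n/\lambda_n$ and $\ell_n=\lambda_n/\lambda_{n+1}-1\le\theta\lambda_n$. Note that
$$(1-\eta'\lambda_{n+1})(1+\ell_n)\le1-(\eta'-\theta)\lambda_n.$$
The Lipschitz bound for $S_{n+1}$ therefore yields
$$y_{n+1}\le(1-c\lambda_n+K\sigma_n)y_n+K\sigma_n+K\ell_n.\tag{3.6}$$
With $Y=\max\{1,K\theta/c\}$, this implies
$$\max\{y_{n+1},Y\}\le(1+2K\sigma_n)\max\{y_n,Y\}.$$
Since $\sum\sigma_n<\infty$, the sequence $(y_n)$ is bounded. This proves the first part of (3.5).

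Now (3.6) gives $c\Delta_n\le y_n-y_{n+1}+K\sigma_n+K\ell_n$. Sum over $N_j$ and use $\prod_{n\in N_j}(1+\ell_n)\le4$ to obtain the second part.

*Step 3. For large $n$, $0<\tau\le4\lambda_n$ and $z=z(\tau)$,*
$$\|u_{n+1}-z\|^2\le(1-\eta\lambda_n)\|u_n-z\|^2+K|\tau-\tau_n|+K\lambda_n^2.\tag{3.7}$$
Indeed,
$$w_n^{(k)}-z=\big(Tv_n^{(k+1)}-Tz\big)+\tau Fz-\lambda_n^{(k)}F\big(Tv_n^{(k+1)}\big).$$
By (3.5), both $w_n^{(k)}$ and $Tv_n^{(k+1)}$ lie within $K\lambda_n$ of $u_n$. The inequality $\|x+y\|^2\le\|x\|^2+2\langle y,x+y\rangle$ then gives
$$\|w_n^{(k)}-z\|^2\le\|v_n^{(k+1)}-z\|^2+2\langle\tau Fz-\lambda_n^{(k)}Fu_n,u_n-z\rangle+K\lambda_n^2.$$
Applying convexity of the squared norm at each stage, we get
$$\|u_{n+1}-z\|^2\le\|u_n-z\|^2+2b_n\langle\tau Fz-\tau_nFu_n,u_n-z\rangle+K\lambda_n^2.$$
Strong monotonicity and $2b_n\tau_n\ge\lambda_n$ give (3.7).

*Step 4. The iterates follow the regularization path.* Put $q=c_1\min\{\Lambda(d),\kappa/\eta\}$, where we may assume $c_1\ge1$. By Lemma 2.5 and Theorem 3.4, the path $z(\cdot)$ has $q$-variation at most $K$. Define
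$$D_j=2^{-j}+\operatorname{diam}\{z(\tau):2^{-j-3}\le\tau\le2^{-j+1}\}.$$
Splitting the indices $j$ into four residue classes shows that $\sum_jD_j^q\le K$.

For large $j$, the numbers $\tau_n$ with $n\in N_j$ lie in $[2^{-j-2},2^{-j+1}]$ and have total variation at most $K2^{-j}$. Split $N_j$ greedily into at most $1+K/\sqrt{D_j}$ consecutive blocks, on each of which $\tau_n$ stays within $2^{-j}\sqrt{D_j}$ of its first value $\tau$. On such a block put $\hat z_n=z(\tau)$.

Let $P_n=\|u_n-\hat z_n\|^2$. By (3.7),
$$P_{n+1}\le(1-\eta\lambda_n)P_n+K\lambda_n\sqrt{D_j}+K\|\hat z_{n+1}-\hat z_n\|\qquad(n\in N_j).$$
The last term vanishes except at the ends of blocks, where it is at most $KD_j$. Hence
$$P_n\le P_{n_j}\prod_{n_j\le i<n}(1-\eta\lambda_i)+K\sqrt{D_j}\qquad(n_j\le n\le n_{j+1}).$$
By (3.4), $P_{n_{j+1}}\le(1-c)P_{n_j}+K\sqrt{D_j}$. Convolution with a geometric sequence is bounded on $\ell^{2q}$. Thus the numbers $E_j=\max_{n_j\le n\le n_{j+1}}\sqrt{P_n}$ satisfy
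$$\sum_jE_j^{4q}\le K.$$
In particular $u_n\to0$, by Lemma 2.5.

*Step 5. The variation bound.* Put $r'=4q+1$. On $[n_j,n_{j+1}]$, the iterates have diameter at most $2E_j+D_j$ and, by (3.5), total length at most $K$. The $r'$th power of their $r'$-variation there is at most $K(2E_j+D_j)^{4q}$. These bounds have sum at most $K$.

Also $\|u_{n_j}-z(2^{-j})\|\le E_j+D_j$, so the subsequence $(u_{n_j})$ has $r'$-variation at most $K$.

Every increment splits into at most two increments inside windows and one between window endpoints. The bounded initial segment contributes at most $K$. Therefore $V_{r'}(u)\le K$, and $c_2=4c_1+1$ suffices. $\square$

## 4. Lower bound

Fix $F$ satisfying (1.2). A *method* is a deterministic procedure that in round $n$ chooses a point $q_n$, receives $Tq_n$, and outputs a point $u_n$. Its choices may depend arbitrarily on $F$ and on the answers received so far. Procedures that use several evaluations per iterate are included by repeating outputs.

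A method is *convergent* if its outputs converge to the solution of $\mathrm{VI}(F,\operatorname{Fix}(T))$ for every nonexpansive $T$ with a fixed point.

The next lemma uses a resisting oracle, in the tradition of [17], to make a convergent method follow a prescribed chain.

**Lemma 4.1.** *Let $F(\xi,s)=(F_0\xi,\eta s)$ on $\mathbb R^{d-1}\times\mathbb R$, and let $(\xi_i)_{i\ge1}$ be a bounded $F_0$-chain. For every convergent method there are a nonexpansive $T$ with nonempty compact fixed point set and indices $n_1<n_2<\cdots$ such that the first component of $u_{n_i}$ is within $2^{-i}$ of $\xi_i$.*

*Proof.* Let $C_i$ be the closed convex hull of $\{\xi_j:j\ge i\}$. Then $\xi_i$ solves $\mathrm{VI}(F_0,C_i)$. For a finite convex function $\Phi$, let $\operatorname{prox}_\Phi q$ be the minimizer of $\Phi(y)+\frac12\|y-q\|^2$. This mapping is nonexpansive, and its fixed points are the minimizers of $\Phi$.

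Start with $\Phi_0=0$, $J_0=[0,1]$ and $i_1=1$. In round $n$, choose a nondegenerate closed interval $J_n\subset J_{n-1}$ that omits the last coordinate of $q_n$. Put
$$Z_n=C_{i_n}\times J_n,\qquad\Phi_n=\max\{\Phi_{n-1},\varepsilon_n\operatorname{dist}(\cdot,Z_n)^2\},$$
and answer $y_n=\operatorname{prox}_{\Phi_n}q_n$. Here $\varepsilon_n\in(0,1]$ is so small that $\Phi_n(y_l)=\Phi_{n-1}(y_l)$ for all $l<n$. Set $i_{n+1}=i_n+1$ if the first component of $u_n$ is within $2^{-i_n}$ of $\xi_{i_n}$, and $i_{n+1}=i_n$ otherwise.

The choice of $\varepsilon_n$ is possible because $\Phi_l(y_l)>0$ for every $l$. Indeed, $\Phi_l$ vanishes exactly on $Z_l$, and $0\le\Phi_l\le\operatorname{dist}(\cdot,Z_l)^2$. Its gradient is therefore zero on $Z_l$. So $y_l\in Z_l$ would imply $q_l=y_l\in Z_l$, which was excluded.

The function $\Phi=\sup_n\Phi_n$ is finite and convex, and its zero set is the nonempty compact set $\bigcap_nZ_n$. Put $T=\operatorname{prox}_\Phi$. Since $\Phi\ge\Phi_n$ with equality at $y_n$, we have $Tq_n=y_n$ for all $n$.

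If $i_n$ were eventually equal to $i$, then $\operatorname{Fix}(T)=C_i\times\bigcap_nJ_n$. The solution would have first component $\xi_i$, and convergence would force another increase of $i_n$. Hence $i_n\to\infty$. $\square$

We now construct long chains. On $\mathbb R^{2n}=\mathbb R^n\times\mathbb R^n$, put $\mathcal J(f,g)=(-g,f)$ and $\omega(x,x')=\langle\mathcal Jx,x'\rangle$. For $P=(x,z)$ and $P'=(x',z')$ in $\mathbb R^{2n}\times\mathbb R$, put
$$A(P,P')=z'-z+\omega(x,x').$$
The construction iterates the usual random-projection approximation of the triangular matrix (compare [10, 11]).

**Lemma 4.2.** *Let $p\ge1$ be an integer, $n\ge c_3p^3$, $B=32^p$ and $\rho=1/32$. There are distinct vectors $w_1,\dots,w_B\in\mathbb R^{2n}$ with the following property. For a word $s=(s_l)_{l\ge0}$ with letters in $\{1,\dots,B\}$, define*
$$y_l=\rho^lw_{s_l},\qquad x(s)=\sum_ly_l,\qquad z(s)=-\sum_{l<l'}\omega(y_l,y_{l'}),\qquad P(s)=(x(s),z(s)).$$
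*If $s$ precedes $s'$ lexicographically, with first difference at position $l$, then $A=A(P(s),P(s'))$ satisfies*
$$\tfrac14\rho^{2l}\le A\le2\rho^{2l},\qquad\|x(s')-x(s)\|^2\le180pA.\tag{4.1}$$

*Proof.* Identify $1,\dots,B$ with the ordered leaves of a binary tree of depth $5p$, and attach orthonormal vectors to its internal nodes. Let $f_a$ be the sum of the vectors at which the path to $a$ turns left, and $g_a$ the sum of those at which it turns right. Then $\|f_a\|^2+\|g_a\|^2=5p$. Moreover, $\langle f_a,g_b\rangle$ equals $1$ if $a<b$ and $0$ otherwise.

Apply Lemma 2.4 to these $2B$ vectors with $\varepsilon=1/(20p)$, and let $w_a$ be the pair of images of $f_a$ and $g_a$. Then
$$\|w_a\|^2\le10p,\qquad\tfrac12\le\omega(w_a,w_b)\le\tfrac32\quad(a<b).$$

In the expansion of $A$, all terms involving the common prefix of $s$ and $s'$ cancel. What remains is
$$A=\sum_{j,j'\ge l}\omega(y_j,y'_{j'})+\sum_{l\le j<j'}\big(\omega(y_j,y_{j'})-\omega(y'_j,y'_{j'})\big).$$
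The term $\omega(y_l,y_l')$ lies in $[\frac12\rho^{2l},\frac32\rho^{2l}]$. The other terms have total modulus at most
$$3\big((1-\rho)^{-2}-1\big)\rho^{2l}<\tfrac14\rho^{2l}.$$
Finally, $\|x(s')-x(s)\|^2\le40p\rho^{2l}/(1-\rho)^2\le45p\rho^{2l}$. $\square$

**Theorem 4.3.** *Let $p\ge2$ be an integer, $d\ge c_4p^3$ and $\kappa\ge100p\eta$. There is a linear $F$ satisfying (1.2) with the following property. For every convergent method there is a nonexpansive $T$ with nonempty compact fixed point set such that $V_r(u)=\infty$ for all $1\le r<p$.*

*Proof. Step 1. The operator and the chain.* Take $n=\lceil c_3p^3\rceil$ and $\sigma=95p\eta$. On $\mathbb R^{2n}\times\mathbb R$, put
$$F_0(x,t)=(\eta x+\sigma\mathcal Jx,\ \eta t).$$
This operator is $\eta$-strongly monotone and has norm at most $100p\eta$. Choose $c_4$ so that $d\ge2n+2$, and extend $F_0$ by $\eta I$ on the remaining coordinates to obtain $F$.

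For a large constant $R$, define
$$t(s)=\big(R^2+2\sigma z(s)/\eta-\|x(s)\|^2\big)^{1/2},\qquad\xi(s)=(x(s),t(s)).$$
Let $s$ precede $s'$, and use primes for values at $s'$. The points $P(s)$ are bounded, and $z'-z=A-\omega(x,x'-x)$. By (4.1), both $|z'-z|$ and $\big|\|x'\|^2-\|x\|^2\big|$ are at most a fixed multiple of $\sqrt A$. Thus $|t'-t|^2\le A$ for all such pairs if $R$ is large enough.

Since $\frac\eta2\|\xi\|^2=\frac\eta2R^2+\sigma z$, we obtain
$$\langle F_0\xi,\xi'-\xi\rangle=\sigma A-\tfrac\eta2\|\xi'-\xi\|^2\ge\Big(95p-\frac{180p+1}2\Big)\eta A\ge0.$$
So every increasing sequence of words gives a bounded $F_0$-chain.

*Step 2. Infinite variation.* For $j\ge1$, let $\mathcal W_j$ consist of the words formed by $j$ letters $B$, then one letter $1$, then $j^2$ arbitrary letters, and then only letters $1$. Every word of $\mathcal W_j$ precedes every word of $\mathcal W_{j+1}$. List their union in increasing order, and let $(\xi_i)$ be the resulting chain.

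At least $B^{j^2}/2$ consecutive pairs in $\mathcal W_j$ differ only in the last arbitrary letter. Each gives an increment of length at least $c\rho^{j+j^2}$, where $c=\min_{a\ne b}\|w_a-w_b\|>0$. For $r<p$,
$$\sum_i\|\xi_{i+1}-\xi_i\|^r\ge\frac{c^r}2\sum_j32^{(p-r)j^2-rj}=\infty.$$
Now apply Lemma 4.1. Its errors are summable, so the outputs also have infinite $r$-variation for $1\le r<p$. $\square$

Let $r_*(d,\eta,\kappa)$ be the infimum of the $r\ge1$ such that every $F$ satisfying (1.2) admits a convergent method whose outputs always have finite $r$-variation. Theorems 3.5 and 4.3 give the following.

**Corollary 4.4.** *For all $d\ge1$ and $0<\eta\le\kappa$,*
$$c_5\min\{\kappa/\eta,\ d^{1/3}\}\le r_*(d,\eta,\kappa)\le c_2\min\big\{\kappa/\eta,\ \sqrt{d\log(ed)}\big\}.$$

There is also a geometric consequence. Give $\mathbb H^n=\mathbb R^{2n}\times\mathbb R$ the Heisenberg product
$$(x,z)(x',z')=(x+x',\ z+z'-\omega(x,x')).$$
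Its homogeneous metric is comparable to $\|x'-x\|+|A(P,P')|^{1/2}$. Following Antonelli and Young [18, 19], call an arc *vertical* if, for some $\lambda>0$, all pairs of its points satisfy $|A(P,P')|\ge\lambda\|x'-x\|^2$. They showed that vertical curves in $\mathbb H^1$ can have Hausdorff dimension greater than $2$. The whole group $\mathbb H^n$ has dimension $2n+2$.

**Corollary 4.5.** *The supremum of the Hausdorff dimensions of vertical arcs in $\mathbb H^n$ lies between $c_6n^{1/3}$ and $c_7\sqrt{n\log(en)}$.*

*Proof.* Let $P:[0,1]\to\mathbb H^n$ be a continuous injective parametrization of a vertical arc. The function $A(P(s),P(t))$ does not vanish on the connected set $\{s<t\}$. After reversing the arc if necessary, it is positive there.

Take an $\varepsilon$-separated subset of the arc, listed in order. The matrix of values of $A$ is skew-symmetric and has rank at most $2n+2$. Its entries above the diagonal lie in $[c\varepsilon^2,K]$, where $c,K$ depend on the arc. By Theorem 3.3, the subset has $O(\varepsilon^{-800\Lambda(2n+2)})$ points. This proves the upper bound.

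For the lower bound, let $p\ge1$ and $n\ge c_3p^3$. By (4.1), the set $\{P(s)\}$ of Lemma 4.2 is bi-Lipschitz equivalent to the space of words with metric $\rho^l$. Its Hausdorff dimension is therefore $\log B/\log32=p$.

Parametrize this set in order by a Cantor subset of $[0,1]$, and interpolate affinely across the gaps. The function $A$ is affine in each argument, while $\|x'-x\|^2$ is convex. Hence the inequalities $A>0$ and $A\ge\|x'-x\|^2/(180p)$ persist for ordered pairs that do not lie on one interpolating segment. On a single segment, $A$ scales linearly with the parameter difference and $\|x'-x\|^2$ scales quadratically, so they persist there too.

We obtain a vertical arc of dimension at least $p$. For $n<c_3$, a segment of the $z$-axis suffices. $\square$

**Remark 4.6.** The exact order in the dimension remains open in both corollaries. Replacing $\Lambda(d)$ in Theorem 3.3 by $O(d^\beta)$ with $\beta<1/2$ would show that every matrix within $1/3$, entrywise, of the $N\times N$ triangular matrix of ones has rank $\Omega((\log N)^{1/\beta})$. The best bounds we know for that problem are $\Omega(\log^2N)$ and $O(\log^3N)$; see [10, 11].
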